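\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}

\newtheorem{Theorem}{Theorem}
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{Remark}{Remark}
\newtheorem{Example}{Example}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb R}
\newcommand{\U}{\mathcal U}
\newcommand{\A}{\mathcal A}
\newcommand{\cL}{\mathcal L}
\newcommand{\dd}{\,\mathrm d}

\title{A short proof of strong metric subregularity for parabolic control problems
with fixed spatial distribution of the controls}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Dom\'inguez Corella, Jork and Veliov proved strong metric subregularity of the optimality mapping of a
control-affine semilinear parabolic problem in dimension at most three, with controls depending only on time.
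Their theorem assumes joint quadratic $L^1$-growth of the first and second variations, and a fixed $L^r$-bound on the
perturbations of the state equation. We give a short proof under the same assumptions, which also yields the estimate in
sharper norms. Apart from the classical uniform bound on the states, it uses only the energy inequality,
Taylor's formula and one integration by parts. We also treat two weaker growth conditions when the coefficient of the
control in the cost is independent of the state, and show by an example that this restriction cannot be dropped.
\end{abstract}

\section{Introduction}

Consider a bounded Lipschitz domain $\Omega\subset\R^n$ with $1\le n\le3$ and a time horizon $T>0$, and put
$Q:=\Omega\times(0,T)$. We study the problem
\begin{equation}\label{cost}
 \min_{u\in\U}\Big\{J(u):=\int_Q\big[L_0(x,t,y)+\langle L_1(x,t,y),u(t)\rangle\big]\dd x\dd t\Big\},
\end{equation}
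in which the state $y=y_u$ is determined by
\begin{equation}\label{state}
 \partial_t y+\A y+f(x,t,y)=\langle g(x),u(t)\rangle\ \text{ in }Q,\qquad
 y=0\ \text{ on }\partial\Omega\times(0,T),\qquad y(\cdot,0)=y_0 .
\end{equation}
The operator $\A$ is elliptic, the components of $g\in L^\infty(\Omega)^m$ have disjoint supports, and
$\langle\cdot,\cdot\rangle$ stands for the Euclidean product. For given $u_a<u_b$ in $L^\infty(0,T)^m$, the controls range over
\[
 \U:=\{u\in L^\infty(0,T)^m:\ u_a\le u\le u_b\ \text{ componentwise, a.e. in }(0,T)\}.
\]

Strong metric subregularity (SMsR) of the optimality mapping says that, near a reference solution of the first order
optimality system, the error of an approximate solution is at most proportional to its residual; see \cite{DR,CDK} and the
survey \cite{JOV}. For problem \eqref{cost}--\eqref{state} this property is the main result of Dom\'inguez Corella, Jork and
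Veliov \cite[Theorem 14]{DJV}. It holds for perturbations of the state equation in a fixed ball of $L^r(Q)$, provided that
$J'(\bar u)v+J''(\bar u)v^2$ grows quadratically in the $L^1$-norm of small admissible variations $v$.
Our purpose is to give a short proof of this theorem.

The proof in \cite{DJV}, like that in the companion paper \cite{DJVb}, goes through the reduced functional. It estimates the
change of $J''$ along the segment from $\bar u$ to $u$, deduces growth of $J'(u)(u-\bar u)$, and then compares the perturbed and
the unperturbed equations at $u$. This requires comparing states, linearized states and adjoint states at different controls,
as well as $L^s$-estimates for equations with $L^1(Q)$ data \cite[Lemmas 5, 9, 10, 15, 16, 18--20]{DJV}. An abstract
form of the first part of this scheme appears in \cite[Appendix A]{DJNS}, where the estimate of the change of $J''$ is a
hypothesis. We know of no other proof of the theorem.

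We linearize the optimality system once, at the reference solution, and use none of these lemmas. What makes this
possible is the choice of spaces. We measure solutions in $X=L^\infty(0,T;L^2(\Omega))\cap L^2(0,T;L^4(\Omega))$ and right-hand
sides in $S=L^1(0,T;L^2(\Omega))$. The energy inequality leads from $S$ to $X$. Multiplication by an element of $X$, or by a
control variation in $L^1(0,T)$, leads from $X$ back to $S$. All Taylor remainders are therefore quadratic in the norms
being estimated, and can be absorbed.

The general strategy is not new. That subregularity survives linearization is a principle in the tradition of Robinson;
see \cite[Theorem 2.1]{CDK} and \cite[Section 2]{JOV}. The closest model for our argument is the work of
Osmolovskii and Veliov \cite{OV} on affine problems for ODEs, where the same growth condition is combined with linearization
and a duality identity for the second variation. The $L^\infty(0,T;L^2(\Omega))$-bound of the linearized state by the $L^1$-norm of
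the control is in Casas, Mateos and R\"osch \cite[Lemma 2.5]{CMR} and is also used in \cite{DJV}. Similar bounds for bilinear
systems, including the linearization error, are in \cite{ABK}. Our contribution is the observation that the pair $(X,S)$
lets the whole ODE argument go through for \eqref{cost}--\eqref{state}.

Sections \ref{Sprel} and \ref{Sproblem} contain the assumptions and the one lemma that we need. The main theorem is stated
and proved in Section \ref{Smain}. Section \ref{Sweak} is a supplement on the weaker growth conditions of
\cite[Theorem 17]{DJV}. There we prove the estimates of that theorem for $L_1$ independent of $y$ (the control estimate
also needs all $g_j\ne0$), and show that they can fail for $L_1$ affine in $y$. The Appendix verifies the standard formulas for the
variations of $J$.

\section{Notations, assumptions, and linear estimates}\label{Sprel}

The following hypotheses are those of \cite{DJV} and are in force throughout.

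\begin{Assumption}\label{As1}
$\A=-\sum_{i,j}\partial_{x_j}(a_{ij}(x)\partial_{x_i})$ with $a_{ij}\in L^\infty(\Omega)$, and there is $\lambda>0$ such that
$\sum_{i,j}a_{ij}(x)\omega_i\omega_j\ge\lambda|\omega|^2$ for all $\omega\in\R^n$ and a.e. $x\in\Omega$.
\end{Assumption}

\begin{Assumption}\label{As2}
A number $r>\max\{2,1+n/2\}$ is fixed, and $y_0\in L^\infty(\Omega)$. For each $y\in\R$ we have $f(\cdot,\cdot,y)\in L^r(Q)$, while
$L_0(\cdot,\cdot,y)$ and $L_1(\cdot,\cdot,y)$ are integrable. The functions $f,L_0,L_1$ are twice differentiable in $y$, and $f_y\ge0$.
On each bounded interval of values of $y$, their first and second $y$-derivatives are bounded and Lipschitz in $y$,
uniformly for a.e. $(x,t)\in Q$.
\end{Assumption}

We usually suppress the arguments $(x,t)$, and omit $\dd x\dd t$ in integrals over $Q$. We write $\|\cdot\|_2$ for the norm of $L^2(Q)$,
$\|\cdot\|_\infty$ for the essential supremum norm, and $\|v\|_1:=\int_0^T|v(t)|\dd t$. Put
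$\cL:=\partial_t+\A$ and $\cL^*:=-\partial_t+\A^*$. Equations are understood weakly in
\[
 W(0,T):=\{w\in L^2(0,T;H_0^1(\Omega)):\ \partial_tw\in L^2(0,T;H^{-1}(\Omega))\}\subset C([0,T];L^2(\Omega)).
\]
It is standard that linear equations with bounded coefficients and $L^2$ data are uniquely solvable in this space, and that
\eqref{state} has a unique solution $y_u\in W(0,T)\cap L^\infty(Q)$ for $u\in\U$; see \cite{Tr,CMR}.

The two norms used in the proof are
\[
 \|w\|_X:=\|w\|_{L^\infty(0,T;L^2(\Omega))}+\|w\|_{L^2(0,T;L^4(\Omega))},\qquad
 \|h\|_S:=\|h\|_{L^1(0,T;L^2(\Omega))}.
\]
The embeddings $X\subset L^2(Q)\subset S$ are continuous, and $\|\,|v|\,\|_S=|\Omega|^{1/2}\|v\|_1$ for $v=v(t)$.
H\"older's inequality gives
\begin{equation}\label{holder}
 \|w\tilde w\|_S\le\|w\|_X\|\tilde w\|_X,\qquad
 \|w|v|\,\|_S\le\|w\|_X\|v\|_1,\qquad
 \int_Q|wh|\le\|w\|_X\|h\|_S .
\end{equation}

\begin{Lemma}\label{Llin}
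There is a constant $C$, depending only on $\Omega,T,\A,r$, with the following property. Let $0\le a\in L^\infty(Q)$ and
$h\in L^2(Q)$, and let $w\in W(0,T)$ satisfy $(\cL+a)w=h$.
\begin{enumerate}
\item[(i)] If $w(0)=0$, then $\|w\|_X\le C\|h\|_S$.
\item[(ii)] If $h\in L^r(Q)$ and $w(0)\in L^\infty(\Omega)$, then $\|w\|_\infty\le C(\|h\|_{L^r(Q)}+\|w(0)\|_\infty)$.
\end{enumerate}
The same holds with $\cL^*$ and $w(T)$ in place of $\cL$ and $w(0)$.
\end{Lemma}

\begin{proof}
(i) Let $M:=\max_t\|w(t)\|_{L^2(\Omega)}$. Testing with $w$ on $(0,t)$ gives
\[
 \tfrac12\|w(t)\|_{L^2(\Omega)}^2+\lambda\int_0^t\|\nabla w\|_{L^2(\Omega)}^2\dd\tau\le M\|h\|_S .
\]
Hence $M\le2\|h\|_S$ and $\lambda\|\nabla w\|_2^2\le2\|h\|_S^2$. Now use the embedding $H_0^1(\Omega)\subset L^4(\Omega)$.

(ii) For $a=0$ this is the classical maximum estimate \cite[Chapter III, Theorem 7.1]{LSU}, valid for $r>1+n/2$.
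Apply it to the solution of $\cL\hat w=|h|$, $\hat w(0)=|w(0)|$. The weak maximum principle gives first $\hat w\ge0$,
and then $|w|\le\hat w$, because $(\cL+a)(\hat w\pm w)\ge0$.

The claims for $\cL^*$ follow by reversing time.
\end{proof}

\section{The optimal control problem and the growth conditions}\label{Sproblem}

The Hamiltonian of the problem is
\[
 H(y,p,u):=L_0(y)+\langle L_1(y),u\rangle+p\,\big(\langle g,u\rangle-f(y)\big).
\]
Subscripts $y$ and $u$ denote derivatives, so that $H_u(y,p)=L_1(y)+pg$ and $H_{uy}=L_{1,y}$. We fix a reference solution
$\bar\psi=(\bar y,\bar p,\bar u)$ of the first order optimality system. This means that $\bar u\in\U$, $\bar y=y_{\bar u}$, and
$\bar p\in W(0,T)\cap L^\infty(Q)$ satisfies
\begin{equation}\label{pmp}
 \cL^*\bar p=\bar H_y,\qquad\bar p(T)=0,\qquad\int_Q\langle\bar H_u,u-\bar u\rangle\ge0\quad\forall u\in\U .
\end{equation}
A bar over $H$, $f$ or their derivatives indicates evaluation at $\bar\psi$. The functions $\bar f_y$, $\bar H_{yy}$ and $\bar H_{uy}$ are bounded.

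For $v=u-\bar u$ with $u\in\U$, let $z\in W(0,T)$ be the linearized state:
\begin{equation}\label{z}
 (\cL+\bar f_y)z=\langle g,v\rangle,\qquad z(0)=0 .
\end{equation}
The first and second variations of $J$ have the usual form (see the Appendix)
\begin{equation}\label{var}
 J'(\bar u)v=\int_Q\langle\bar H_u,v\rangle,\qquad
 J''(\bar u)v^2=\int_Q\big[\bar H_{yy}z^2+2\langle\bar H_{uy},v\rangle z\big].
\end{equation}
The growth conditions of \cite{DJV} concern the inequality
\begin{equation}\label{growth}
 J'(\bar u)v+J''(\bar u)v^2\ge\gamma\,\|z\|_2^{k}\,\|v\|_1^{2-k},\qquad v=u-\bar u,
\end{equation}
where $k\in\{0,1,2\}$. They read as follows.
\begin{itemize}
\item[$(A_k)$] For some $\gamma,\alpha_0>0$, inequality \eqref{growth} is valid whenever $u\in\U$ and $\|y_u-\bar y\|_\infty<\alpha_0$.
\item[$(B_k)$] For some $\gamma,\alpha_0>0$, inequality \eqref{growth} is valid whenever $u\in\U$ and $\|u-\bar u\|_1<\alpha_0$.
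\end{itemize}
The main theorem involves only $(B_0)$.

\section{Strong metric subregularity}

\subsection{The optimality mapping}

Let $\mathcal Y$ be the set of triples $\psi=(y,p,u)$ such that
\[
 y,p\in W(0,T)\cap L^\infty(Q),\qquad\cL y,\ \cL^*p\in L^r(Q),\qquad y(0)=y_0,\qquad p(T)=0,\qquad u\in\U,
\]
and let $\mathcal Z:=L^2(Q)\times L^2(Q)\times L^\infty(0,T)^m$. The normal cone $N_\U(u)$ consists of those
$\nu\in L^\infty(0,T)^m$ for which $\int_0^T\langle\nu,\tilde u-u\rangle\dd t\le0$ for all $\tilde u\in\U$.
The optimality mapping $\Phi:\mathcal Y\rightrightarrows\mathcal Z$ is defined by declaring that
$\zeta=(\xi,\eta,\rho)\in\Phi(\psi)$ if and only if
\begin{equation}\label{pert}
 \begin{aligned}
 \xi&=\cL y+f(y)-\langle g,u\rangle,\\
 \eta&=\cL^*p-H_y(y,p,u),\\
 \rho&\in\int_\Omega H_u(y,p)\dd x+N_\U(u).
 \end{aligned}
\end{equation}
We assume that the reference solution satisfies $0\in\Phi(\bar\psi)$, which is the optimality system written as an inclusion.
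As in \cite[Assumption 4]{DJV}, an arbitrary constant $C_{pe}>0$ is fixed, and the admissible perturbations are the elements of
\[
 \Gamma:=\{(\xi,\eta,\rho)\in\mathcal Z:\ \|\xi\|_{L^r(Q)}\le C_{pe}\}.
\]
The mapping $\Phi$ is \emph{strongly metrically subregular} at $(\bar\psi,0)$ if, for some $\kappa>0$,
\begin{equation}\label{smsr}
 \|u-\bar u\|_1+\|y-\bar y\|_2+\|p-\bar p\|_2\le\kappa\big(\|\xi\|_2+\|\eta\|_2+\|\rho\|_\infty\big)
\end{equation}
whenever $\zeta\in\Gamma\cap\Phi(\psi)$ and $(\psi,\zeta)$ is close enough to $(\bar\psi,0)$ in these norms.

\subsection{The main result}\label{Smain}

\begin{Theorem}\label{Tmain}
Let $0\in\Phi(\bar\psi)$ and let $(B_0)$ hold. Then there are $\alpha,\kappa>0$ such that
\begin{equation}\label{main}
 \|u-\bar u\|_1+\|y-\bar y\|_X+\|p-\bar p\|_X\le\kappa\big(\|\xi\|_S+\|\eta\|_S+\|\rho\|_\infty\big)
\end{equation}
for every $\psi=(y,p,u)\in\mathcal Y$ with $\|u-\bar u\|_1\le\alpha$ and every $\zeta=(\xi,\eta,\rho)\in\Gamma\cap\Phi(\psi)$.
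In particular, after enlarging $\kappa$, estimate \eqref{smsr} holds for all these $\psi$ and $\zeta$, and $\Phi$ is strongly
metrically subregular at $(\bar\psi,0)$.
\end{Theorem}

The last assertion is \cite[Theorem 14]{DJV}. It follows from \eqref{main} because $X\subset L^2(Q)\subset S$.
As in \cite{DJV}, the perturbation $\zeta$ need not be small.

\begin{proof}
Take $\psi\in\mathcal Y$ and $\zeta\in\Gamma\cap\Phi(\psi)$. Put
\[
 v:=u-\bar u,\quad e:=y-\bar y,\quad q:=p-\bar p,\quad
 \delta:=\|\xi\|_S+\|\eta\|_S+\|\rho\|_\infty,\quad s:=\|v\|_1+\delta,
\]
and let $z$ solve \eqref{z}. Note that $e(0)=0$ and $q(T)=0$. All constants are independent of $\psi$ and $\zeta$.

\medskip\noindent\emph{Step 1: first order bounds.}
We have $(\cL+a_0)y=\langle g,u\rangle+\xi-f(0)$, where $a_0:=\int_0^1f_y(\theta y)\dd\theta$ is bounded and nonnegative.
Since $\zeta\in\Gamma$, Lemma \ref{Llin}(ii) gives a constant $K$ with $\|y\|_\infty,\|\bar y\|_\infty\le K$. From now on
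Assumption \ref{As2} is used on $[-K,K]$. Subtracting the equations for $\bar\psi$ from \eqref{pert}, we get
\begin{equation}\label{diff}
 (\cL+a)e=\langle g,v\rangle+\xi,\qquad
 (\cL^*+f_y(y))q=H_y(y,\bar p,u)-\bar H_y+\eta,
\end{equation}
where $a:=\int_0^1f_y(\bar y+\theta e)\dd\theta\ge0$ and $|H_y(y,\bar p,u)-\bar H_y|\le C(|e|+|v|)$.
Lemma \ref{Llin}(i), applied to $z$, $e$ and $q$ in turn, yields
\begin{equation}\label{first}
 \|z\|_X\le C\|v\|_1,\qquad\|e\|_X+\|q\|_X\le Cs .
\end{equation}

\noindent\emph{Step 2: linearization.}
By \eqref{diff}, \eqref{z} and the formula for $H_u$,
\begin{align}
 (\cL+\bar f_y)(e-z)&=\xi+R_1,\label{l1}\\
 (\cL^*+\bar f_y)q&=\bar H_{yy}e+\langle\bar H_{uy},v\rangle+\eta+R_2,\label{l2}\\
 H_u(y,p)&=\bar H_u+\bar H_{uy}e+qg+R_3,\label{l3}
\end{align}
with $R_1:=(\bar f_y-a)e$, \ $R_3:=L_1(y)-L_1(\bar y)-L_{1,y}(\bar y)e$ \ and
\[
 R_2:=\big[H_y(y,\bar p,\bar u)-\bar H_y-\bar H_{yy}e\big]+\big(\bar f_y-f_y(y)\big)q
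 +\langle L_{1,y}(y)-L_{1,y}(\bar y),v\rangle .
\]
Taylor's formula gives $|R_1|+|R_3|\le Ce^2$ and $|R_2|\le C|e|(|e|+|q|+|v|)$. Hence \eqref{holder} and \eqref{first},
followed by Lemma \ref{Llin}(i) for \eqref{l1}, imply
\begin{equation}\label{rem}
 \|R_1\|_S+\|R_2\|_S\le Cs^2,\qquad\int_Q|R_3||v|\le Cs^2\|v\|_1,\qquad\|e-z\|_X\le C(\delta+s^2).
\end{equation}

\noindent\emph{Step 3: duality.}
Testing the inclusion in \eqref{pert} with $\bar u$ gives
\[
 \int_Q\langle H_u(y,p),v\rangle\le\int_0^T\langle\rho,v\rangle\dd t .
\]
Insert \eqref{l3} here. The term containing $q$ is computed from \eqref{z} and \eqref{l2} by integration by parts:
\[
 \int_Qq\langle g,v\rangle=\int_Qz\,(\cL^*+\bar f_y)q=\int_Qz\big(\bar H_{yy}e+\langle\bar H_{uy},v\rangle+\eta+R_2\big).
\]
Writing $e=z+(e-z)$ and recalling \eqref{var}, we obtain
\begin{equation}\label{key}
 \begin{aligned}
 J'(\bar u)v+J''(\bar u)v^2\le{}&\int_0^T\langle\rho,v\rangle\dd t
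 -\int_Q(e-z)\big(\bar H_{yy}z+\langle\bar H_{uy},v\rangle\big)\\
 &-\int_Qz(\eta+R_2)-\int_Q\langle R_3,v\rangle .
 \end{aligned}
\end{equation}

\noindent\emph{Step 4: absorption.}
By \eqref{holder}, \eqref{first} and \eqref{rem}, each of the four terms on the right of \eqref{key} is at most
$C\|v\|_1(\delta+s^2)$ in absolute value. If $\|v\|_1<\alpha_0$, the left side is at least $\gamma\|v\|_1^2$ by $(B_0)$.
Thus there is a constant $C_0\ge1$ such that
\[
 \|v\|_1\le C_0(\delta+s^2)\qquad\text{whenever }\|v\|_1<\alpha_0 .
\]
Let $\|v\|_1\le\alpha:=\min\{\alpha_0/2,\,1/(8C_0)\}$. Either $\|v\|_1\le\delta$, or else $s\le2\|v\|_1$ and hence
$C_0s^2\le\frac12\|v\|_1$. In both cases $\|v\|_1\le2C_0\delta$. Together with \eqref{first}, this proves \eqref{main}.
\end{proof}

\subsection{The growth conditions with $k=1,2$}\label{Sweak}

Steps 1--3 use no growth condition, so \eqref{key} also applies to the situation of \cite[Theorem 17]{DJV}. There the third
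component of the perturbation is required to have the form
\begin{equation}\label{rho}
 \rho=\mu\sigma,\qquad\mu:=\int_\Omega g\dd x,\qquad\sigma\in H^1(0,T),\quad\sigma(T)=0 .
\end{equation}

\begin{Theorem}\label{Tweak}
Let $0\in\Phi(\bar\psi)$, let $L_1$ be independent of $y$, and let $(A_k)$ or $(B_k)$ hold with $k\in\{1,2\}$.
Then there are $\alpha,\kappa>0$ with the following property. Let $\psi\in\mathcal Y$ satisfy $\|y_u-\bar y\|_\infty\le\alpha$ in case
$(A_k)$, or $\|u-\bar u\|_1\le\alpha$ in case $(B_k)$. Then for every $\zeta\in\Gamma\cap\Phi(\psi)$ satisfying \eqref{rho},
\[
 \|y-\bar y\|_2+\|p-\bar p\|_2\le\kappa\Delta,\qquad\text{where }\ \Delta:=\|\sigma'\|_{L^2(0,T)}+\|\xi\|_2+\|\eta\|_2 .
\]
If $k=1$ and $g_j\ne0$ in $L^\infty(\Omega)$ for every $j$, then also $\|u-\bar u\|_1\le\kappa\Delta$.
\end{Theorem}

\begin{proof}
Keep the previous notation, and put $\varepsilon:=\|y_u-\bar y\|_\infty$, $D:=\|e\|_2+\|q\|_2$ and $b:=\Delta+\varepsilon D$.
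The difference $y_u-\bar y$ solves an equation like the first one in \eqref{diff}, with $\xi=0$. Lemma \ref{Llin}(ii) and the
boundedness of $\U$ give $\varepsilon\le C\|v\|_1^{1/r}$. So in either case a small $\alpha$ makes $\varepsilon$ small and
\eqref{growth} valid.

Now $\bar H_{uy}=0$, $R_3=0$ and $|R_1|+|R_2|\le C|e|(|e|+|q|)$. As in Step 1, $\|y_u\|_\infty\le K$ and
$\|y-y_u\|_2\le C\|\xi\|_2$. Split $q=q_1+q_2$, where $(\cL^*+f_y(y))q_2=\eta$ and $q_2(T)=0$. By \eqref{diff} and Lemma \ref{Llin},
$\|q_1\|_\infty\le C$ and $\|q_2\|_2\le C\|\eta\|_2$. Since $|e|\le\varepsilon+|y-y_u|$, it follows that
\[
 |e|(|e|+|q|)\le\varepsilon(|e|+|q|)+C|y-y_u|+C|q_2| .
\]
Hence $\|R_1\|_2+\|R_2\|_2\le Cb$, and $\|e-z\|_2\le Cb$ by \eqref{l1}.

The space $\{\varphi\in H_0^1(\Omega):\A^*\varphi\in L^2(\Omega)\}$ is dense in $L^2(\Omega)$. Both spaces therefore have the same
image under the finite rank map $\varphi\mapsto\int_\Omega g\varphi\dd x$, and we can fix $\varphi$ in the former with
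$\int_\Omega g\varphi\dd x=\mu$. Testing \eqref{z} with $\sigma\varphi$ gives
\[
 \int_0^T\langle\rho,v\rangle\dd t=\int_Qz\big(-\sigma'\varphi+\sigma\A^*\varphi+\bar f_y\sigma\varphi\big)\le C\Delta\|z\|_2 .
\]

Thus \eqref{growth} and \eqref{key} yield $\gamma\|z\|_2^k\|v\|_1^{2-k}\le Cb\|z\|_2$. As $\|z\|_2\le C\|v\|_1$, we get
$\|z\|_2\le Cb$ for both values of $k$, and so $\|e\|_2\le Cb$. Since $H_y$ does not depend on $u$, \eqref{diff} gives
$\|q\|_2\le C(\|e\|_2+\Delta)$. Hence $D\le C(\Delta+\varepsilon D)$, and for small $\alpha$ both $D$ and $b$ are at most $C\Delta$.
Finally, let $k=1$ and let all $g_j$ be nonzero. Having disjoint supports, they are linearly independent, so $v\ne0$ implies
$z\ne0$. Division by $\|z\|_2$ then gives $\|v\|_1\le Cb\le C\Delta$.
\end{proof}

\begin{Remark}
The control estimate needs the condition on $g$. Take $m=2$, $g_2=0$, $L_0=0$, $L_1=(1,0)$, $0\le u_j\le1$ and $\bar u=0$.
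Then $J''(\bar u)=0$ and $J'(\bar u)v=|\Omega|\|v_1\|_1\ge c\|z\|_2$ with $c>0$, so $(A_1)$ and $(B_1)$ hold.
Yet every admissible control $(0,u_2)$ satisfies the unperturbed optimality system.
\end{Remark}

Under $(B_1)$ or $(B_2)$, the estimates of Theorem \ref{Tweak} are stated in the arXiv version of \cite[Theorem 17]{DJV} for all
$L_1$ affine in $y$. They do not hold in that generality.

\begin{Example}
Let $\Omega=(0,\pi)$, $T=1$, $\A=-\partial_{xx}$, $f=L_0=0$, $y_0=0$, $m=1$, $g=\sin x$, $0\le u\le1$ and
\[
 L_1(x,t,y)=\tfrac1\pi(1-t)^{3/2}+\tfrac2\pi\,y\sin2x .
\]
Then $0\in\Phi(\bar\psi)$ for $\bar\psi=(0,0,0)$. Each $z(\cdot,t)$ is a multiple of $\sin x$, so $J''(0)v^2=0$. As $0\le v\le1$,
\[
 I:=J'(0)v=\int_0^1(1-t)^{3/2}v\dd t\ge\tfrac25\|v\|_1^{5/2}.
\]
From $|z(x,t)|\le\int_0^tv\dd\tau$ and the inequalities of Minkowski and H\"older we get
\[
 \|z\|_2\le\sqrt\pi\int_0^1(1-t)^{1/2}v\dd t\le\sqrt\pi\,I^{1/3}\|v\|_1^{2/3}.
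\]
Hence $\|z\|_2\|v\|_1\le CI$. So $(B_1)$ holds, and with it $(B_2)$.

For $0<\varepsilon<1/2$ let $u$ be the indicator function of $(1-\varepsilon,1)$, and put
\[
 c(t):=-\frac{\varepsilon^{3/2}\,t}{1-\varepsilon},\qquad y:=y_u+c(t)\sin2x,\qquad
 p:=\frac2\pi\sin2x\int_t^1\exp(4(t-\tau))\,u(\tau)\dd\tau .
\]
The function $\int_\Omega H_u(y,p)\dd x=(1-t)^{3/2}+c(t)$ is positive for $t<1-\varepsilon$ and negative for $t>1-\varepsilon$.
Therefore $(\xi,0,0)\in\Phi(y,p,u)$ with $\xi=(c'+4c)\sin2x$, and $\|\xi\|_\infty\le10\,\varepsilon^{3/2}$.
On the other hand, $\|u\|_1=\varepsilon$ and $|p|\ge\frac2\pi\exp(-4)\,\varepsilon\,|\sin2x|$ for $t\le1/2$.
As $\varepsilon\to0$, both estimates of Theorem \ref{Tweak} fail. Condition $(B_0)$ does not hold here, since
$I=\frac25\varepsilon^{5/2}$ for these controls, so there is no conflict with Theorem \ref{Tmain}.
\end{Example}

\section*{Appendix}

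We check that the expressions in \eqref{var} are the variations of $J$. Let $u\in\U$, $v=u-\bar u$ and $e=y_u-\bar y$.
The first equation in \eqref{diff} and equation \eqref{l1} come from the state equation alone. With $\xi=0$ they give
$\|e\|_X\le C\|v\|_1$ and $\|e-z\|_X\le C\|v\|_1^2$. By \eqref{pmp}, $\int_Q\bar p\,\cL e=\int_Q\bar H_ye$. Hence
\begin{align*}
 J(u)-J(\bar u)&=\int_Q\big[H(y_u,\bar p,u)-\bar H-\bar H_ye\big]\\
 &=\int_Q\big[\langle\bar H_u,v\rangle+\tfrac12\bar H_{yy}e^2+\langle\bar H_{uy},v\rangle e\big]+O\Big(\int_Qe^2(|e|+|v|)\Big).
\end{align*}
By \eqref{holder}, the last term is $O(\|v\|_1^3)$, and so is the error made by replacing $e$ with $z$ in the preceding integral.
Applying this to $\tau v$ and letting $\tau\downarrow0$ identifies the first and second variations as in \eqref{var}.

\begin{thebibliography}{99}

\bibitem{ABK} M.S. Aronna, J.F. Bonnans, A. Kr\"oner.
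Optimal control of infinite dimensional bilinear systems: application to the heat and wave equations.
arXiv:1602.06469.

\bibitem{CMR} E. Casas, M. Mateos, A. R\"osch.
Error estimates for semilinear parabolic control problems in the absence of Tikhonov term.
\emph{SIAM J. Control Optim.} 57 (2019), 2515--2540.

\bibitem{CDK} R. Cibulka, A.L. Dontchev, A.Y. Kruger.
Strong metric subregularity of mappings in variational analysis and optimization.
\emph{J. Math. Anal. Appl.} 457 (2018), 1247--1282.

\bibitem{DJNS} A. Dom\'inguez Corella, N. Jork, \v S. Ne\v casov\'a, J.S.H. Simon.
Stability analysis of the Navier--Stokes velocity tracking problem with bang-bang controls.
arXiv:2307.07283.

\bibitem{DJV} A. Dom\'inguez Corella, N. Jork, V.M. Veliov.
Solution stability of parabolic optimal control problems with fixed state-distribution of the controls.
\emph{Serdica Math. J.} 49 (2023), 155--186. All statements and numbers are quoted from arXiv:2212.12926.

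\bibitem{DJVb} A. Dom\'inguez Corella, N. Jork, V.M. Veliov.
On the solution stability of parabolic optimal control problems.
\emph{Comput. Optim. Appl.} (2023), doi:10.1007/s10589-023-00473-4.

\bibitem{DR} A.L. Dontchev, R.T. Rockafellar.
\emph{Implicit Functions and Solution Mappings}, 2nd ed. Springer, 2014.

\bibitem{JOV} N.A. Jork, N.P. Osmolovskii, V.M. Veliov.
Strong metric (sub)regularity in optimal control. arXiv:2409.19452.

\bibitem{LSU} O.A. Ladyzhenskaya, V.A. Solonnikov, N.N. Ural'tseva.
\emph{Linear and Quasi-linear Equations of Parabolic Type}. American Mathematical Society, 1968.

\bibitem{OV} N.P. Osmolovskii, V.M. Veliov.
Metric sub-regularity in optimal control of affine problems with free end state.
\emph{ESAIM Control Optim. Calc. Var.} 26 (2020), Paper No. 47.

\bibitem{Tr} F. Tr\"oltzsch.
\emph{Optimal Control of Partial Differential Equations: Theory, Methods and Applications}.
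American Mathematical Society, 2010.

\end{thebibliography}
\end{document}
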